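\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}_n^s}
\newcommand{\ex}{\operatorname{ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact Minimax Posterior Contraction for Functional Data\\ with Feature-wise Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ curves in white noise whose wavelet coefficients each change up to $K$ times, at their own unknown dates. For $K=1$ and fixed $n$, Li and Ghosal proved posterior consistency under a prior tied to the smoothness. We construct a prior, free of the smoothness and of $K$, whose posterior contracts over their Sobolev balls at the minimax rate, jointly in $n$, $K$ and the noise level. When $1\le K=o(n)$, the squared contraction radius is asymptotic to the minimax risk, which we determine with its constant. The same posterior is optimal when each curve separately lies in a Sobolev ball, where the answer is different. There, one unknown change per coefficient costs nothing in rate. With two or more changes, the exact constant has a phase transition at $(n/K)^{2s}$ replications, where $s$ is the smoothness.
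\end{abstract}

\section{Introduction}

A sequence of curves recorded over a long period rarely keeps the same mean, and many methods exist for finding where it changes. \citet{Berkes} tested for a change through principal component scores. \citet{Aston} treated dependent curves and epidemic changes. \citet{Aue} dated breaks without reducing the dimension. \citet{Madrid} localized several changes in sparsely or densely sampled curves. In these works a change point belongs to the whole curve. \citet{LG}, building on \citet{Suarez}, instead gave each wavelet coefficient, or feature, its own change point. Their Theorem~1 states that the posterior for $n$ curves of Sobolev smoothness $s$ is consistent as the number $r$ of replications grows. The number $n$ is fixed, the prior variances must decay faster than $2^{-(2s+1)j}$ at level $j$, and no rate is given.

Rates are known for one curve and for one scalar sequence. For one curve, \citet{Lian} obtained the minimax rate up to a logarithm under a tuned prior. \citet{HRS} and \citet{GZ} obtained it adaptively and without the logarithm. For one sequence, \citet[Theorem~4.1]{GHZ} showed that the minimax risk has order $\log\log n$ with one change, against the classical order $K\log(en/K)$ with $K\ge2$ changes. \citet{MS} attained the latter order with an empirical Bayes posterior. We know of no minimax result for curves with feature-wise change points.

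In this paper, we find the minimax risk of that model and a posterior that attains it. Suppose that the $p$-th power mean of the Sobolev norms of the curves is at most $B$. The choice $p=2$ gives the balls of \citet{LG}, and $p=\infty$ bounds every curve. The minimax risk is given by an explicit quantity $\Psi(L)$, with $\Psi(L)/n\asymp\{L/(nr)\}^{2s/(2s+1)}$, where the price $L$ of one feature is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\hline
 & $K=1$ & $2\le K=o(n)$\\
\hline
$p=2$ & $\log\log n$ & $\lfloor K/2\rfloor\log(n/K)$\\
$2<p\le\infty$ & $1$ (rate only) & $\lfloor K/2\rfloor\min\{\log(n/K),\ \log(nr/K)/(2s+1)\}$\\
\hline
\end{tabular}
\end{center}
Except in the marked cell, the minimax risk and the squared contraction radius are both $(1+o(1))\Psi(L)$. The second row has no counterpart for a single sequence. It arises because the features share the norm available to each curve, so they cannot all be large on the same short stretch of time. For $p=2$ we also obtain the minimax rate for every $n$ and $K$. In the setting of \citet{LG}, this replaces consistency by the rate $r^{-s/(2s+1)}$, with no knowledge of $s$. Our prior is not theirs, and Proposition~\ref{prop:old} shows why it had to be changed.

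Several ingredients are borrowed. Switching whole levels on and off follows the block priors of \citet{HRS} and \citet{GZ}. Heavy-tailed slabs follow \citet{JS} and \citet{CV}, and product weights on partitions follow \citet{BH}. Penalties that depend on segment lengths, including an iterated logarithm for one change, appear in \citet{Verzelen}. The quantity $\Psi$ is a worst-case ideal risk in the sense of \citet{DJ}, and the quantity $\I$ below is a Bayesian resolvability as in \citet{Zhang}. The main technical step, Lemma~\ref{lem:row}, bounds the loss of a draw from the ordinary, untempered posterior by $\I$ with leading constant one.

\section{Model}

Let $n\ge2$, $r\ge1$ and $\varepsilon^2=\sigma^2/r$. As in Section~6 of \citet{LG}, $\sigma$ is known and the data $D_r$ are
\[
dY_i(t)=f_i(t)\,dt+\varepsilon\,d\mathsf W_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,
\]
with independent Brownian motions $\mathsf W_i$. Take an orthonormal wavelet basis $\{\psi_{jk}:j\ge0,\ 1\le k\le N_j\}$. We count the scaling function in level $0$, so $N_0=2$ and $N_j=2^j$ for $j\ge1$. The feature $(j,k)$ is the vector $\beta_{jk}=(\langle f_i,\psi_{jk}\rangle)_{i\le n}$, and the data amount to independent vectors $b_{jk}\sim\mathrm N(\beta_{jk},\varepsilon^2I_n)$. A change of a vector $\theta\in\R^n$ is an index $i$ with $\theta_i\ne\theta_{i+1}$.

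For $\bm f=(f_1,\dots,f_n)$ let $\|\bm f\|^2=\sum_i\|f_i\|_2^2$, and let $|f_i|_s^2=\sum_{j,k}2^{2js}\langle f_i,\psi_{jk}\rangle^2$. For $s,B>0$, $0\le K<n$ and $2\le p\le\infty$, define
\[
\HH(B,K,p)=\Big\{\bm f:\Big(\frac1n\sum_{i=1}^n|f_i|_s^p\Big)^{1/p}\le B,\ \text{each $\beta_{jk}$ has at most $K$ changes}\Big\},
\]
with the maximum for $p=\infty$. These classes shrink as $p$ grows. For $m\le n$ put
\[
\ell_1=1,\quad \ell_2=1+\log\log\frac{en}2,\quad \ell_m=\log\frac{en}m\ \ (m\ge3),\qquad L_K=\max(1,\lfloor K/2\rfloor)\,\ell_{K+1}.
\]
Then $(K+1)\ell_{K+1}/4\le L_K\le(K+1)\ell_{K+1}$. Since $1\le\ell_m\le\log(en/m)$,
\begin{equation}\label{eq:ell}
\ell_m\le\ell_{m'}+\log(m'/m)\le\ell_{m'}m'/m,\qquad m\le m'.
\end{equation}

Our benchmark is
\begin{equation}\label{eq:Psi}
\Psi(L)=\max\Big\{\sum_{j,k}\min(x_{jk},2\varepsilon^2L):\ x_{jk}\ge0,\ \sum_{j,k}2^{2js}x_{jk}\le nB^2\Big\}.
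\end{equation}
The maximum is attained by raising the $x_{jk}$ to $2\varepsilon^2L$, lowest levels first, until the budget is spent. For $a\ge1$ we have $\Psi(L)\le\Psi(aL)\le a\Psi(L)$. Splitting the levels at $2^j=a^{1/(2s+1)}$ shows that, for $y_{jk}\ge0$ and $a>0$,
\begin{equation}\label{eq:count}
\sum_{j,k}2^{2js}y_{jk}\le a\quad\text{implies}\quad\sum_{j,k}\min(y_{jk},1)\le C_s\,a^{1/(2s+1)}.
\end{equation}
Write $R=nB^2/\varepsilon^2$ and $\nu(L)=\{R/(2L)\}^{1/(2s+1)}$. If $\nu(L)\ge1$, then
\begin{equation}\label{eq:order}
\varepsilon^2L\,\nu(L)\le\Psi(L)\le C_s\,\varepsilon^2L\,\nu(L).
\end{equation}
The upper bound is \eqref{eq:count}. For the lower bound, fill $2^j$ features of the level with $\nu(L)/2<2^j\le\nu(L)$. Throughout, $c$ and $C$ are positive constants, which are absolute unless stated otherwise.

\section{Prior Distributions}

We first define a law $\Pi_0$ on $\R^n$. Let $\tau$ be a partition of $\{1,\dots,n\}$ into $m=m(\tau)$ intervals, called segments. Denote their lengths, from left to right, by $n_1,\dots,n_m$. Put $t=\min_in_i$ and $u=\log\{en/(mt)\}\ge1$, and define
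\[
\ell(\tau)=\begin{cases}1+\log u,&m\le2,\\ \ell_m,&m\ge3,\end{cases}
\qquad
w(\tau)=\begin{cases}1,&m=1,\\ 1/(tu),&m=2,\\ z_m^{-1}\prod_in_i^{-1},&m\ge3.\end{cases}
\]
Here $z_m$ makes the weights with $m$ segments sum to one. Note that $1\le\ell(\tau)\le\ell_m$. Let $\lambda(\tau)=\ell(\tau)^{4/5}$ and $\Lambda(\tau)=m\lambda(\tau)$. For an interval $I$, let $e_I=|I|^{-1/2}\bm 1_I$. A draw from $\Pi_0$ is made in three steps.
\begin{enumerate}
\item Choose $\tau$ with probability proportional to $w(\tau)e^{-2\Lambda(\tau)}$.
\item Declare the segments active independently, each with odds $e^{-\lambda(\tau)}$. Let $S$ be the set of active segments.
\item Set $\theta=\sum_{I\in S}\xi_Ie_I$, with independent standard Cauchy variables $\xi_I$.
\end{enumerate}
Under the prior $\Pi$ on $\bm f$, the levels are independent. Level $j$ has a switch $G_j\in\{0,1\}$, which equals $1$ with odds $e^{-N_j}$. If $G_j=0$, all features of the level vanish. If $G_j=1$, the vectors $\beta_{jk}/\varepsilon$ are independent with law $\Pi_0$. Thus $\Pi$ depends only on $n$ and $\varepsilon$.

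For $g\ge1$, the two-segment partitions with $n2^{-g-1}<t\le n2^{-g}$ have $u\asymp g$ and $\ell(\tau)\ge\log g$, and their total weight is at most $C/g$. Hence
\[
\sum_\tau w(\tau)e^{-\Lambda(\tau)}\le\sum_me^{-m}+C\sum_gg^{-1}e^{-(\log g)^{4/5}}\le C.
\]
The normalizing sum in step 1 therefore lies between $e^{-2}$ and $C$, and
\begin{equation}\label{eq:prior}
\Pi_0(\tau)\ge c\,w(\tau)e^{-2\Lambda(\tau)},\qquad\Pi_0(\theta=0)\ge c,\qquad\int e^{\Lambda}\,d\Pi_0\le C.
\end{equation}

\section{Posterior Probabilities of Change Points}

Let $\gamma$ be the Cauchy density and $\kappa(y)=\int e^{-(\xi-y)^2/2}\gamma(\xi)\,d\xi$, so that $c/(1+y^2)\le\kappa(y)\le1$. For $Y\in\R^n$ write $Y_I=\langle Y,e_I\rangle$. The marginal likelihood of $Y\sim\mathrm N(\theta,I_n)$ under $\Pi_0$, relative to $\theta=0$, is
\begin{equation}\label{eq:BF}
\mathcal B(Y)=\sum_\tau\Pi_0(\tau)\prod_{I\in\tau}\frac{1+e^{-\lambda(\tau)+Y_I^2/2}\kappa(Y_I)}{1+e^{-\lambda(\tau)}}.
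\end{equation}
The levels remain independent under the posterior, and the posterior odds of $G_j=1$ are
\begin{equation}\label{eq:odds}
O_j=e^{-N_j}\prod_k\mathcal B(b_{jk}/\varepsilon).
\end{equation}
Given $G_j=1$, the features of level $j$ are independent. The probability of a partition $\tau$ is then proportional to its term in \eqref{eq:BF}, with $Y=b_{jk}/\varepsilon$. Given also $(\tau,S)$, the variable $\xi_I-Y_I$ has density proportional to $e^{-z^2/2}\gamma(Y_I+z)$. The ratio $\gamma(y+z)/\gamma(y)$ and its reciprocal are at most $2(1+z^2)$. So this density is at most $C(1+z^2)e^{-z^2/2}$, and
\begin{equation}\label{eq:slab}
\E\{(\xi_I-Y_I)^4\mid Y,\tau,S\}\le C.
\end{equation}

\section{Posterior Contraction}

In this section we bound the part of the loss that exceeds the benchmark,
\[
\mathcal E(\bm f_0,L)=\E_{\bm f_0}\int\big(\|\bm f-\bm f_0\|^2-\Psi(L)\big)_+\,d\Pi(\bm f\mid D_r).
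\]
The expected posterior loss, and hence the risk of the posterior mean, is at most $\Psi(L)+\mathcal E(\bm f_0,L)$. By Markov's inequality, for $\delta>0$,
\[
\E_{\bm f_0}\Pi\big(\|\bm f-\bm f_0\|^2>(1+\delta)\Psi(L)\mid D_r\big)\le\frac{\mathcal E(\bm f_0,L)}{\delta\,\Psi(L)}.
\]

\begin{theorem}\label{thm:1}
Let $s,B>0$, $0\le K<n$ and $nB^2\ge2\varepsilon^2L_K$. Then, with $C_s$ depending only on $s$,
\[
\sup_{\bm f_0\in\HH(B,K,2)}\mathcal E(\bm f_0,L_K)\le C_s\,\ell_{K+1}^{-2s/(14s+7)}\,\Psi(L_K).
\]
In particular, the right side is $o(\Psi(L_K))$ when $K\ge1$ and $n/K\to\infty$.
\end{theorem}

Taking $n$ fixed and $K=n-1$ gives contraction at the rate $r^{-s/(2s+1)}$ for every $\bm f_0$ of finite Sobolev norm, whatever its pattern of changes. On the smaller classes the same posterior does better.

\begin{theorem}\label{thm:2}
Let $s,B>0$ and $2<p\le\infty$.
\begin{enumerate}
\item[(a)] If $nB^2\ge2\varepsilon^2$, then $\sup_{\bm f_0\in\HH(B,1,p)}\mathcal E(\bm f_0,1)\le C_{s,p}\Psi(1)$.
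\item[(b)] Fix $s,B,p,\sigma$. Let $K\ge2$ and $n/K\to\infty$, with $r\ge1$ arbitrary, and put
\[
\tilde L_K=\Big\lfloor\frac K2\Big\rfloor\min\Big\{\log\frac nK,\ \frac1{2s+1}\log\frac{nr}K\Big\}.
\]
Then $\sup_{\bm f_0\in\HH(B,K,p)}\mathcal E(\bm f_0,\tilde L_K)=o(\Psi(\tilde L_K))$.
\end{enumerate}
\end{theorem}

Matching lower bounds are given in Section~\ref{sec:lower}. In all proofs we divide the data by $\varepsilon$. The noise level is then $1$, and the budget in \eqref{eq:Psi} is $R$.

\subsection{A Single Feature}

Let $Y=\theta_0+Z$ with $Z\sim\mathrm N(0,I_n)$, and use the prior $\Pi_0$. Write
\[
x=\|\theta_0\|^2,\qquad d(m)=m\log(e+x/m),\qquad\I=\I(\theta_0)=-2\log\int e^{-\|\theta-\theta_0\|^2/2}\,d\Pi_0(\theta).
\]
The function $d$ is increasing, and $m\le d(m)\le\min\{m+x,\ m\,d(1)\}$. For a configuration $\omega=(\tau,S)$, put $\mu_I=\langle\theta_0,e_I\rangle$, $\theta_\omega=\sum_{I\in S}\mu_Ie_I$, and
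\[
A=\|\theta_\omega-\theta_0\|^2=x-\sum_{I\in S}\mu_I^2,\qquad X=\langle Z,\theta_\omega-\theta_0\rangle,\qquad F=\#\{I\in S:|\mu_I|<1\}.
\]
So $A$ is the squared bias, and $F$ counts the active segments that carry almost no signal.

We shall compare the posterior with the nonrandom probability $dQ=e^{\I/2-\|\theta-\theta_0\|^2/2}d\Pi_0$. Integrating out the $\xi_I$ gives
\begin{equation}\label{eq:Q}
Q(\omega)=e^{(\I-A)/2}\,\Pi_0(\omega)\prod_{I\in S}\kappa(\mu_I),\qquad e^{-Cd(m)}\le\prod_{I\in S}\kappa(\mu_I)\le1.
\end{equation}
The lower bound uses $\prod_{I\in\tau}(1+\mu_I^2)\le(1+x/m)^m$. By Jensen's inequality,
\begin{equation}\label{eq:Qloss}
\int\|\theta-\theta_0\|^2dQ\le2\log\int e^{\|\theta-\theta_0\|^2/2}dQ=\I.
\end{equation}

\begin{lemma}\label{lem:mass}
We have $\I\le x+C$, and $\sqrt{\I(\cdot)}$ is $1$-Lipschitz on $\R^n$. If $\theta_0$ is constant on the segments of $\tau$, then
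\[
\I\le2L(\tau)+C\Lambda(\tau)+Cd(m),\qquad\text{where }L(\tau)=\begin{cases}\ell(\tau),&m\le2,\\ \lfloor(m-1)/2\rfloor\,u,&m\ge3.\end{cases}
\]
\end{lemma}

\begin{proof}
The first bound comes from the atom at zero. For $v\in\R^n$, Jensen's inequality under $Q$ and \eqref{eq:Qloss} give
\[
\I(v)\le\I+\int\big(\|\theta-v\|^2-\|\theta-\theta_0\|^2\big)dQ\le\big(\sqrt\I+\|v-\theta_0\|\big)^2.
\]

For the last claim, let $\eta=m/\{4(m+x)\}$. Consider all partitions $\tau'$ obtained by moving, for each $i<m$, the $i$th boundary of $\tau$ by an integer of modulus at most $\eta\min(n_i,n_{i+1})$. There are at least $\prod_{i<m}\eta\min(n_i,n_{i+1})$ of them. Their segment lengths lie in $[n_i/2,3n_i/2]$, so $w(\tau')\ge c^mw(\tau)$ and $\Lambda(\tau')\le2\Lambda(\tau)$. Let $a_1,\dots,a_m$ be the heights of $\theta_0$. When all segments of $\tau'$ are active,
\[
A\le\sum_{i<m}\eta\min(n_i,n_{i+1})(a_i-a_{i+1})^2\le4\eta x\le m.
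\]
Given $\tau'$, this event has prior probability at least $2^{-m}e^{-\Lambda(\tau')}$. Since $\sum_\omega Q(\omega)=1$, \eqref{eq:prior} and \eqref{eq:Q} yield
\[
\I\le-2\log\Big\{w(\tau)\prod_{i<m}\min(n_i,n_{i+1})\Big\}+C\Lambda(\tau)+Cd(m).
\]
For $m\le2$ the expression in braces is $1/u$, which proves the claim.

Let $m\ge3$. Multiplying each term of $z_m$ by $(n_1+\dots+n_m)/n=1$ and using symmetry,
\[
z_m=\frac mn\sum_{n_1+\dots+n_{m-1}<n}\ \prod_{i<m}\frac1{n_i}\le\frac mn\,e^m\Big(\sum_{a\ge1}\frac{e^{-am/n}}a\Big)^{m-1}\le\frac mn(e\ell_m)^m,
\]
because the last sum is at most $\log(1+n/m)\le\ell_m$. Assign each minimum to a segment that attains it. Then $\prod_{i<m}\min(n_i,n_{i+1})=\prod_in_i^{k_i}$ with $k_i\in\{0,1,2\}$ and $\sum_ik_i=m-1$. If $q$ exponents equal $2$, then $q+1$ equal $0$, so $q\le\lfloor(m-1)/2\rfloor$. Also $\prod_{k_i=2}n_i\ge t^q$ and $\prod_{k_i=0}(mn_i/n)\le\exp(\sum_imn_i/n)=e^m$. The expression in braces is therefore at least
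\[
(e^2\ell_m)^{-m}(mt/n)^q\ge e^{-L(\tau)-C\Lambda(\tau)}.\qedhere
\]
\end{proof}

When $K$ is given, we abbreviate $L=L_K$, $\ell=\ell_{K+1}$ and $h=\log(e+x/L)$. If $m\le K+1$, then \eqref{eq:ell} gives $L(\tau)\le L+K+1$ and $\Lambda(\tau)\le(K+1)\ell^{4/5}$. Moreover $d(m)\le(K+1)h\log(e\ell)$ and $K+1\le4L/\ell$. So if $\theta_0$ has at most $K$ changes and $\tau$ is its partition,
\begin{equation}\label{eq:IK}
\I\le\min\{x,\ 2L(\tau),\ 2L\}+CL\ell^{-1/5}h.
\end{equation}

The next lemma shows that the noise on segments that carry signal can be bounded without reference to $n$.

\begin{lemma}\label{lem:noise}
There is a random variable $V\ge0$ with $\E V^2\le C$ such that, for all $\omega$ simultaneously,
\[
X\le C\sqrt{(d(m)+V)(A+m)},\qquad\sum_{I\in S}Z_I^2\le C\{d(m)+F\ell(\tau)+V\}.
\]
\end{lemma}

\begin{proof}
Let $H_i=\max_{I\ni i}|I|^{-1}\sum_{a\in I}|\theta_{0,a}|$, the maximum being over intervals. The Hardy--Littlewood maximal inequality gives $\|H\|^2\le Cx$. Let $\mathcal F_m$ be the set of vectors $v$ that have at most $2m$ changes and satisfy $|v_i|\le H_i$ for all $i$. Then $\theta_\omega\in\mathcal F_m$.

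The subgraphs of $\mathcal F_m$ shatter no set of $4m+2$ points. Indeed, sort the points by abscissa and split them into consecutive pairs. Selecting only a highest point of each pair would force $2m+1$ changes. A VC-subgraph class of index $k$ with envelope $H$ is covered by $(C/\delta)^{2k}$ balls of radius $\delta\|H\|$, for $0<\delta<1$ \citep[Theorem~2.6.7]{VW}. Hence the logarithm of the $\delta$-covering number of $\mathcal F_m$ is at most $Cm\log(e+x/\delta^2)$ for all $\delta>0$.

Let $v_0\in\{0,\theta_0\}$ and $\rho\ge\sqrt m$. By Dudley's entropy bound, the supremum of $\langle Z,v-v_0\rangle$ over $v\in\mathcal F_m$ with $\|v-v_0\|\le\rho$ has mean at most
\[
C\int_0^{2\rho}\sqrt{m\log(e+x/\delta^2)}\,d\delta\le C\rho\sqrt{d(m)}.
\]
By Gaussian concentration, it exceeds its mean by $\rho(\sqrt{d(m)}+z)$ with probability at most $e^{-d(m)/2-z^2/2}$. Apply this with $\rho=2^g\sqrt m$, $g=0,1,\dots$. Only $Cd(m)$ values of $g$ are needed, since $\|v-v_0\|^2\le Cx$, and $\sum_md(m)e^{-d(m)/2}\le C$. So there is $W\ge0$ with $\PP(W>z)\le Ce^{-z^2/2}$ such that
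\begin{equation}\label{eq:chain}
\langle Z,v-v_0\rangle\le C(\sqrt{d(m)}+W)(\|v-v_0\|+\sqrt m)\quad\text{for all $m$, $v\in\mathcal F_m$, $v_0\in\{0,\theta_0\}$}.
\end{equation}
This proves the first inequality for any $V\ge W^2$.

List the active segments with $|\mu_I|\ge1$ as $I_1,I_2,\dots$, in decreasing order of $|Z_I|$. On each of them $H_i\ge|I|^{-1/2}$, so $\sum_{a\le k}\operatorname{sign}(Z_{I_a})e_{I_a}\in\mathcal F_k$. By \eqref{eq:chain}, $Z_{I_k}^2\le C\{\log(e+x/k)+W^2/k\}$. Summing over $k\le m$ gives at most $C\{d(m)+W^2\log(em)\}\le C\{d(m)+W^4\}$.

It remains to treat the other $F$ active segments. There are at most $(en/k)^{2k}$ families of $k$ disjoint intervals, and each has $\E\exp(\sum_IZ_I^2/4)=2^{k/2}$. Let $V_1$ be the largest value of $\{\sum_IZ_I^2-12k\log(en/k)\}_+$ over all $k$ and all such families. Then $\E e^{V_1/4}\le1+\sum_k(\sqrt2/e)^k\le C$. Since $F\log(en/F)\le F\log(en/m)+m$, this settles the case $m\ge3$.

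If $m\le2$, every segment contains $1$ or $n$. For $g\ge0$, let $M_g$ be the largest $Z_I^2$ over such intervals with $n2^{-g-1}<|I|\le n2^{-g}$. The maximal inequality for Gaussian partial sums gives $\PP(M_g>z)\le4e^{-z/4}$. Thus $V_2=\max_g\{M_g-8\log(g+1)\}_+$ has an exponential tail, and $Z_I^2\le C\ell(\tau)+V_2$ for $I\in\tau$. Take $V=W^2+W^4+V_1+V_2$.
\end{proof}

From now on $\E$ and $\PP$ refer to the joint law of the data and of a draw $(\omega,\theta)$ from the posterior. Let $\ex(\theta_0)=\E(\|\theta-\theta_0\|^2-\I)_+$.

\begin{lemma}\label{lem:row}
For every $\theta_0\in\R^n$:
\begin{enumerate}
\item[(a)] $\ex(\theta_0)\le CJ\log(e+x/J)$ whenever $J\ge\max(\I,1)$;
\item[(b)] $\E\|\theta-\theta_0\|^2\le C(1+x)$ and $\E\|\theta-\theta_0\|^4\le C(1+x)^{5/2}$;
\item[(c)] $\ex(\theta_0)\le CL\ell^{-1/7}h^3$ if $\theta_0$ has at most $K$ changes.
\end{enumerate}
\end{lemma}

\begin{proof}
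\emph{The number of segments.} The denominator in Bayes's formula satisfies
\begin{equation}\label{eq:den}
\mathcal M:=\int e^{\langle Z,\theta-\theta_0\rangle-\|\theta-\theta_0\|^2/2}d\Pi_0\ge e^{-\I/2+U},\qquad U=\int\langle Z,\theta-\theta_0\rangle\,dQ,
\end{equation}
by Jensen's inequality. By \eqref{eq:Qloss}, $U$ is centered normal with variance at most $\I$, so $\E\mathcal M^{-1}\le e^{\I}$. For $\varphi=\varphi(\omega,\theta)\ge0$ we have $\E(\varphi^2\mathcal M)=\int\varphi^2d\Pi_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E\varphi\le e^{\I/2}\Big(\int\varphi^2d\Pi_0\Big)^{1/2}.
\end{equation}
Fix $J\ge\max(\I,1)$ and define
\[
\mathcal G=\{\tau:\Lambda(\tau)\le2J\},\qquad m_*=\max_{\tau\in\mathcal G}m(\tau),\qquad y=2J/m_*\ge1,\qquad d_*=d(m_*).
\]
By \eqref{eq:prior} and \eqref{eq:CS}, $\E(e^{\Lambda/4};\mathcal G^c)\le e^{-J/2}\E e^{\Lambda/2}\le C$. Since $m\le m\ell(\tau)\le\Lambda^{5/4}$ and $d(m)\le md_*$, it follows that
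\begin{equation}\label{eq:tail}
\E\{m^2\ell(\tau)^2;\mathcal G^c\}\le C,\qquad\E d(m)\le Cd_*.
\end{equation}

\emph{Comparison with $Q$.} Let $T_I=\int e^{Z_I(\xi-\mu_I)-(\xi-\mu_I)^2/2}\gamma(\xi)\,d\xi$. For disjoint intervals these variables are independent with mean one. By \eqref{eq:Q} and \eqref{eq:den},
\[
\Pi_0(\omega\mid Y)=\mathcal M^{-1}\Pi_0(\omega)e^{X-A/2}\prod_{I\in S}T_I\le Q(\omega)e^{X-U+Cd(m)}\prod_{I\in S}T_I.
\]
So every nonrandom function $\phi(\omega)$ satisfies $\E e^{\phi-X+U-Cd(m)}\le\int e^\phi dQ$. Now use Jensen's inequality, $\E U=0$, Lemma~\ref{lem:noise} and \eqref{eq:tail} to obtain
\begin{equation}\label{eq:compare}
\E\phi\le\log\int e^\phi dQ+C\sqrt{d_*\,\E A}+Cd_*.
\end{equation}

First take $\phi=(A-\I)_+/2$. By \eqref{eq:Q}, $\int e^\phi dQ\le2$. Hence $\E A\le J+C\sqrt{d_*\E A}+Cd_*$, which gives $\E A\le C(J+d_*)$. With $\Gamma=\sqrt{Jd_*}+d_*$, we conclude that $\E(A-\I)_+\le C\Gamma$.

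Next take $\phi=\lambda(\tau)F-m$. Under $Q$, given $\tau$, the segments are active independently with odds $e^{-\lambda(\tau)+\mu_I^2/2}\kappa(\mu_I)$. When $|\mu_I|<1$, these odds are at most $e^{1/2-\lambda(\tau)}$. Since $1+e^{1/2}<e$, we get $\int e^\phi dQ\le1$. Hence $\E\{\lambda(\tau)F\}\le C\Gamma$.

\emph{The loss.} On $\mathcal G$ we claim that
\[
\ell(\tau)\le y^{1/4}\lambda(\tau)+\log(m_*/m).
\]
This is clear if $\lambda(\tau)\le y$. Otherwise $2\le m<m_*$, so $m_*\ge3$ and $\ell_{m_*}\le y^{5/4}$, and the claim follows from \eqref{eq:ell}. As $F\log(m_*/m)\le m_*$, the claim and \eqref{eq:tail} give $\E\{F\ell(\tau)\}\le Cy^{1/4}\Gamma$. By orthogonality,
\begin{equation}\label{eq:loss}
\|\theta-\theta_0\|^2\le A+2\sum_{I\in S}Z_I^2+2\sum_{I\in S}(\xi_I-Y_I)^2.
\end{equation}
So Lemma~\ref{lem:noise} and \eqref{eq:slab} yield $\ex(\theta_0)\le Cy^{1/4}\Gamma$. Since $d_*\le(2J/y)\log(ey)\log(e+x/J)$,
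\begin{equation}\label{eq:ex}
\ex(\theta_0)\le CJy^{-1/5}\log(e+x/J).
\end{equation}
This proves (a). Taking $J=x+C$ gives the first bound in (b). For the second, square \eqref{eq:loss} and use $A\le x$, Lemma~\ref{lem:noise}, \eqref{eq:slab} and $\E\{m^2\ell(\tau)^2\}\le(2J)^{5/2}+C$.

For (c), \eqref{eq:IK} allows the choice $J=C_1Lh$, with an absolute constant $C_1\ge4$. If $m_*\le2(K+1)$, then $y\ge\ell$. Otherwise $m_*\ge3$, so $y\ge\ell_{m_*}^{4/5}$. In that case \eqref{eq:ell} and $m_*\le2J\le C(K+1)\ell h$ give $\ell\le C\ell_{m_*}h\log(e\ell)$. In both cases
\[
y^{-1/5}\le C\{h\log(e\ell)/\ell\}^{4/25}\le Ch\ell^{-1/7},
\]
and \eqref{eq:ex} gives (c).
\end{proof}

\subsection{A Single Level}

Let $\beta_{jk,0}$ be the true features. Write $x_{jk}=\|\beta_{jk,0}\|^2$ and $\I_{jk}=\I(\beta_{jk,0})$, and let $x_j$ and $\I_j$ be their sums over $k$. Let $\mathcal L_j=\sum_k\|\beta_{jk}-\beta_{jk,0}\|^2$ be the loss of a posterior draw at level $j$.

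\begin{lemma}\label{lem:level}
For every $\bm f_0$ and $j$,
\begin{align}
\E(\mathcal L_j-\I_j)_+&\le\sum_k\ex(\beta_{jk,0})+C\big(N_j+\sqrt{\I_j}\big),\label{eq:low}\\
\E\mathcal L_j&\le C(x_j+1/N_j).\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
We can write $\mathcal L_j=(1-G_j)x_j+G_j\sum_k\|\theta_k-\beta_{jk,0}\|^2$, where $\theta_k$ is drawn from $\Pi_0(\cdot\mid b_{jk})$. The event $G_j=1$ contributes at most $\sum_k\ex(\beta_{jk,0})$ to \eqref{eq:low}.

For the event $G_j=0$, put $a=\I_j+2N_j$ and $z=x_j-a$. Its contribution is at most $2N_j+z_+\PP(G_j=0)$. Suppose that $z>0$. For one feature, $\mathcal B(Y)=e^{x/2+\langle Z,\theta_0\rangle}\mathcal M$. So \eqref{eq:odds} and \eqref{eq:den} give $\log O_j\ge z/2+U'$, where $U'$ is centered normal with variance at most $2x_j+2\I_j\le4(a+z)$. Therefore
\[
z\,\PP(G_j=0)\le ze^{-z/4}+z\exp\Big\{-\frac{z^2}{128(a+z)}\Big\}\le C\sqrt a,
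\]
which proves \eqref{eq:low}.

If $x_j\ge N_j/2$, then \eqref{eq:high} follows from Lemma~\ref{lem:row}(b). Let $x_j<N_j/2$. Under the zero signal, $\prod_k\mathcal B(b_{jk})$ has mean one, and the likelihood ratio of the true signal has second moment $e^{x_j}$. By the Cauchy--Schwarz inequality,
\[
\PP(G_j=1)\le\E O_j^{1/2}\le e^{(x_j-N_j)/2}\le e^{-N_j/4}.
\]
A second application, with Lemma~\ref{lem:row}(b), gives $\E\mathcal L_j\le x_j+CN_j^{9/4}e^{-N_j/8}$.
\end{proof}

\subsection{All Levels}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Constants may depend on $s$. Let $\nu=\nu(L)\ge1$, $T=\ell^{1/(14s+7)}$ and $h_{jk}=\log(e+x_{jk}/L)$. Call a feature low if $2^j\le\nu T$, and write $\sum'$ for the sum over low features. There are at most $2\nu T$ of them. The function $\log^3(e^2+\cdot)$ is concave on $[0,\infty)$, and $x_j/(N_jL)\le2(\nu/2^j)^{2s+1}$. Hence
\begin{equation}\label{eq:h}
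{\sum}'h_{jk}^3\le\sum_{j:\,2^j\le\nu T}N_j\log^3\{e^2+2(\nu/2^j)^{2s+1}\}\le C\nu T.
\end{equation}
By \eqref{eq:IK} and $L\ge\ell$, we have $N_j+\sqrt{\I_j}\le CL\ell^{-1/2}\sum_kh_{jk}$. Apply \eqref{eq:low} and Lemma~\ref{lem:row}(c) to the low levels, and \eqref{eq:high} to the others. This gives
\begin{equation}\label{eq:main}
\E\Big(\|\bm f-\bm f_0\|^2-{\sum}'\I_{jk}\Big)_+\le C\{\nu TL\ell^{-1/7}+R(\nu T)^{-2s}+1\}\le C\nu LT^{-2s}.
\end{equation}
By \eqref{eq:IK}, \eqref{eq:h} and the definition of $\Psi$, we have $\sum'\I_{jk}\le\Psi(L)+C\nu TL\ell^{-1/5}$. The theorem now follows from \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Constants may depend on $s$ and $p$, and in (b) also on $B$ and $\sigma$. For a set $\mathcal U$ of times, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{j,k}2^{2js}\|\beta_{jk,0}\bm 1_{\mathcal U}\|^2\le R\,(|\mathcal U|/n)^{1-2/p}.
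\end{equation}

(a) Let $\nu=\nu(1)$. By Lemma~\ref{lem:level} and Lemma~\ref{lem:row}(a),
\begin{equation}\label{eq:one}
\E\|\bm f-\bm f_0\|^2\le C\nu+C\sum_{j:\,2^j\le\nu}\sum_k(1+\I_{jk})\log(e+x_{jk}).
\end{equation}
A constant feature has $\I_{jk}\le C\log(e+x_{jk})$ by Lemma~\ref{lem:mass}. Say that a feature with one change has type $g\ge1$ if its shorter segment has length $t\in(n2^{-g-1},n2^{-g}]$. Lemma~\ref{lem:mass} then gives $\I_{jk}\le Cg+C\log(e+x_{jk})$.

Let $\mathcal U_g$ consist of the first and the last $\lfloor2n2^{-g}\rfloor$ times. For a feature of type $g$, put $y_{jk}=\|\beta_{jk,0}\bm 1_{\mathcal U_g}\|^2$. The set $\mathcal U_g$ contains the shorter segment and at least $t$ points of the other one. So the constant vector that agrees with the feature on the other segment is within squared distance $2y_{jk}$ of it, and has squared norm at most $2x_{jk}$. The Lipschitz property gives $\I_{jk}\le4y_{jk}+C\log(e+x_{jk})$. Combining the two bounds,
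\[
(1+\I_{jk})\log(e+x_{jk})\le Cg^2\min(y_{jk},1)+C\log^2(e+x_{jk}).
\]
By \eqref{eq:count} and \eqref{eq:holder}, the sum of $\min(y_{jk},1)$ over features of type $g$ is at most $C\nu2^{-g(1-2/p)/(2s+1)}$. This is summable against $g^2$. The logarithmic terms sum to at most $C\nu$, by \eqref{eq:h} with $L=T=1$. So \eqref{eq:one} is at most $C\nu\le C\Psi(1)$.

(b) We keep the notation of the proof of Theorem~\ref{thm:1}. Here $\ell\to\infty$. Since $r\ge1$, we have $\tilde L_K\asymp L$, $\Psi(\tilde L_K)\asymp\nu L$, and
\begin{equation}\label{eq:nu}
\log\nu=\frac{\log(nr/K)}{2s+1}+O(\log\ell)\to\infty.
\end{equation}
By \eqref{eq:main}, it suffices to show that $\sum'\I_{jk}\le\Psi(\tilde L_K)+o(\nu L)$.

Let $t_0=\max\{1,\lfloor n/(K\nu e^{\sqrt\ell})\rfloor\}$. Cut $\{1,\dots,n\}$ into intervals, called cells, with lengths in $[t_0,2t_0)$. For each low feature, let $v_{jk}$ be constant on each cell and equal there to an entry of $\beta_{jk,0}$ of least modulus in that cell. Then $\|v_{jk}\|^2\le x_{jk}$. The successive values of $v_{jk}$ form a subsequence of $\beta_{jk,0}$, so $v_{jk}$ has at most $K$ changes. All segments of its partition $\tau$ have length at least $t_0$. If $\tau$ has three or more segments, then
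\[
L(\tau)\le\lfloor K/2\rfloor\log\frac{en}{Kt_0}+K\le\tilde L_K+CL\ell^{-1/2},
\]
by \eqref{eq:nu} and $1\le n/(Kt_0)\le\min(n/K,2\nu e^{\sqrt\ell})$. Otherwise $L(\tau)\le\ell_2\le1+\log(4L)\le CL\ell^{-1/2}$. Hence \eqref{eq:IK} gives
\begin{equation}\label{eq:v}
\I(v_{jk})\le\min(x_{jk},2\tilde L_K)+CL\ell^{-1/5}h_{jk}.
\end{equation}

Let $\mathcal U$ be the union of the cells on which some low feature is not constant. It is empty if $t_0=1$, and otherwise $|\mathcal U|\le4\nu TKt_0\le4nTe^{-\sqrt\ell}$. Put $\zeta=(4Te^{-\sqrt\ell})^{1-2/p}$, which tends to zero faster than every power of $1/\ell$. The errors $\delta_{jk}=\|v_{jk}-\beta_{jk,0}\|^2$ are at most $4\|\beta_{jk,0}\bm 1_{\mathcal U}\|^2$. So \eqref{eq:holder} gives $\sum'2^{2js}\delta_{jk}\le4\zeta R$.

If $\delta_{jk}\le\sqrt\zeta L$, the Lipschitz property shows that \eqref{eq:v} also holds for $\I_{jk}$, with a larger $C$. By \eqref{eq:count}, the other low features number at most $C\nu\zeta^{1/(4s+2)}=o(\nu)$. For them we use $\I_{jk}\le2L+CL\ell^{-1/5}h_{jk}$. Summing with the help of \eqref{eq:h},
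\[
{\sum}'\I_{jk}\le\Psi(\tilde L_K)+o(\nu L)+C\nu TL\ell^{-1/5}=\Psi(\tilde L_K)+o(\nu L).\qedhere
\]
\end{proof}

\section{Minimax Optimality}\label{sec:lower}

We now show that the radii above cannot be reduced. Let
\[
\mathcal R(K,p,L)=\inf_{\hat{\bm f}}\ \sup_{\bm f_0\in\HH(B,K,p)}\E_{\bm f_0}\min\big\{\|\hat{\bm f}-\bm f_0\|^2,\ 4\Psi(L)\big\},
\]
where randomized estimators are allowed. This is a lower bound for the usual minimax risk. A posterior draw is a randomized estimator, and the loss is truncated. So when $\mathcal R\ge(1-o(1))\Psi$, no posterior under any prior contracts uniformly at the squared radius $(1-\delta)\Psi$ with $\delta>0$ fixed.

\begin{theorem}\label{thm:3}
\begin{enumerate}
\item[(a)] For $0\le K<n$, $\mathcal R(K,2,L_K)\ge c\Psi(L_K)$. For every $p$, $\mathcal R(1,p,1)\ge c\Psi(1)$.
\item[(b)] If $K\ge1$ and $n/K\to\infty$, then $\mathcal R(K,2,L_K)\ge(1-o(1))\Psi(L_K)$, uniformly in the other parameters.
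\item[(c)] In the setting of Theorem~\ref{thm:2}(b), $\mathcal R(K,p,\tilde L_K)\ge(1-o(1))\Psi(\tilde L_K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a form of the classical single-spike bound from sparse estimation \citep{DJlp}. Let $v_1,\dots,v_P$ be unit vectors with $0\le\langle v_a,v_b\rangle\le\eta$ for $a\ne b$. Let $\theta=\sqrt x\,v_\iota$ with $\iota$ uniform, and observe $Y=\theta+Z$. Suppose that $P\to\infty$, $\eta\to0$ and $0<x\le2\alpha'\log P$ for a fixed $\alpha'<1$. We claim that the Bayes risk is at least $(1-o(1))x$, uniformly in $x$.

Let $\pi_a$ be the posterior weights. The Bayes risk is $x-\E\|\E(\theta\mid Y)\|^2\ge x(1-\eta-\E\max_a\pi_a)$. The last expectation is the probability that $\iota$ maximizes $\langle Y,v_a\rangle$, so it is at most
\[
\PP\big(\sqrt x+\langle Z,v_\iota\rangle\ge\max_a\langle Z,v_a\rangle\big).
\]
By the Sudakov--Fernique comparison with $P$ independent $\mathrm N(0,1-\eta)$ variables, the maximum has mean at least $(1-o(1))\sqrt{2\log P}$. Its variance is at most one. So the probability tends to zero, which proves the claim.

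Let $L$ be the price in question, and let $(x_{jk})$ be the maximizer described after \eqref{eq:Psi}. Then $x_{jk}\le2L$ and $\sum x_{jk}=\Psi(L)$. Fix $\alpha\in(0,1)$. We use priors under which $\|\beta_{jk}\|^2=\alpha x_{jk}$. They live on the ball $\|\bm f\|^2\le\Psi(L)$. Projecting an estimator onto this ball does not increase its loss and makes the loss at most $4\Psi(L)$. So the Bayes risk of such a prior, if it is supported on the class, is a lower bound for $\mathcal R$.

(b) Make the features independent, so that their Bayes risks add. For $K=1$ we use geometrically spaced change points, as in \citet{GHZ}. Let $g=\lceil\log n\rceil$, $P=\lfloor\log n/\log g\rfloor$ and $v_a=e_{\{1,\dots,g^a\}}$. Then $\eta=g^{-1/2}$ and $\log P\sim L_1$, so the claim applies with $x=\alpha x_{jk}$.

For $K\ge2$, take $q=\lfloor K/2\rfloor$ disjoint blocks of $P=\lfloor n/q\rfloor$ consecutive times. In each block, independently, place one spike of squared height $\alpha x_{jk}/q$ at a uniform position. The feature has at most $K$ changes. Since $q\log P\sim L_K$, the claim applies in each block. In both cases the Bayes risk is at least $(\alpha-o(1))\Psi(L_K)$. Let $\alpha\uparrow1$.

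(a) By (b), we may assume that $K=0$ or that $n/K$ is bounded by an absolute constant. Then $x_{jk}\le C(K+1)$. Fix a partition with $K+1$ segments and put $\beta_{jk}=\{x_{jk}/(2K+2)\}^{1/2}\sum_I\pm e_I$, with independent fair signs. Each sign has a bounded signal-to-noise ratio, so the Bayes risk is at least $c\sum x_{jk}$. The second statement follows from $L_0=1$ and $\HH(B,0,2)\subset\HH(B,1,p)$.

(c) It is enough to treat $p=\infty$, where the constraint is $|f_i|_s^2\le R/n$ for all $i$. We widen the spikes so that the features load all curves evenly. Put
\[
\nu=\nu(\tilde L_K),\qquad P_0=\min(n/K,\nu),\qquad P=\lfloor P_0/\log^2P_0\rfloor,\qquad t=\lfloor n/(qP)\rfloor.
\]
Relation \eqref{eq:nu} holds for this $\nu$ too, so $q\log P\sim\tilde L_K$. Also $qPt\sim n$. Take $q$ disjoint blocks, each made of $P$ intervals of length $t$. Independently for each feature and block, choose one of these intervals $I$ uniformly and add $(\alpha x_{jk}/q)^{1/2}e_I$ to $\beta_{jk}$. By the claim, the Bayes risk in each block is at least $(\alpha-o(1))\Psi(\tilde L_K)/q$.

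For $i$ in a given interval, $|f_i|_s^2$ is a sum of independent nonnegative terms, with total mean at most $\alpha R/(qPt)=(\alpha+o(1))R/n$. The maximizer vanishes when $2^j>2\nu$, so $2^{2js}x_{jk}\le4^sR/\nu$. Each term is therefore at most $C_s(P/\nu)R/n$. By Bernstein's inequality, the constraint fails somewhere in a given block with probability at most
\[
P\exp(-c_{\alpha,s}\nu/P)\le P_0\exp(-c_{\alpha,s}\log^2P_0)\to0.
\]
Condition the prior of each block on the constraint. The new Bayes rule of a block has loss at most $4\Psi(\tilde L_K)/q$ on the support of the old prior. So the conditioning lowers the Bayes risk of the block by at most $o(\Psi(\tilde L_K)/q)$. The blocks are still independent, and the prior is now supported on $\HH(B,K,\infty)$. Sum over the blocks and let $\alpha\uparrow1$.
\end{proof}

Finally, consider the prior of \citet{LG} with known $\sigma$. Its features are independent, and each has its change point at time $i$ with probability $\rho_i$. Following \citet{ASS}, a segment at level $j$ is nonzero with probability $\pi_j=\min(1,\nu_22^{-\gamma_2j})$.

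\begin{proposition}\label{prop:old}
Fix $s,B,\sigma,\nu_2,\gamma_2$. Suppose that $\gamma_2>0$, or that $\nu_2<1$ and $\rho_i=1/n$. There is $c'>0$ such that, for large $n$ and all $r\ge1$, the largest expected posterior loss of that prior over $\HH(B,1,2)$ is at least $c'\Psi(\log n)$. It is therefore not rate optimal.
\end{proposition}

\begin{proof}
Let $j$ be the largest level with $2^{j(2s+1)}\log n\le R$. At this level a feature vanishes with prior probability at least $(1-\pi_j)^2$, which is bounded away from zero. Its first two entries differ with prior probability at most $2\pi_j\rho_2\le2n^{-2a}$, for some fixed $a\in(0,1)$. Let every true feature of level $j$ be $(\sqrt{a\log n},0,\dots,0)$, and let all others vanish. Inequality \eqref{eq:CS} holds for any prior, and here $\I\le a\log n+O(1)$. So the first two entries of a posterior draw differ with probability $O(n^{-a/2})$. When they agree, the loss of the feature is at least $(a/2)\log n$. Sum over the $2^j$ features and use \eqref{eq:order}.
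\end{proof}

When $K=0$, when $n/K$ stays bounded, and when $K=1$ and $p>2$, our results give the minimax rate but not its constant. They concern recovery of the curves. We do not claim for $\Pi$ the exact recovery of each feature's structure that is the subject of Lemma~1 of \citet{LG}.

\end{document}
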